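# The Best Regularizer for High-Dimensional Online Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the elementwise regularizer of online independent component analysis (ICA) can accomplish when the step size and the nonlinearity are prescribed. In the high-dimensional scaling limit this is a control problem for a nonlinear PDE, which we study over all smooth time-varying regularizers. We identify a critical step size, set by the smallest posterior variance of a scalar Gaussian channel. The algorithm can be brought arbitrarily close to the Bayesian learning curve if and only if its step size never exceeds this value. For large step sizes and a Gaussian feature vector, we find the optimal learning curve exactly. For such a vector and any constant step size, even one at which the unregularized algorithm fails, the best error after $Tn$ samples in dimension $n$ is asymptotic to an explicit constant times $T^{-1/2}$. The matching lower bound comes from a Cramér–Rao type inequality for one-dimensional diffusions that is uniform in the drift.

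## 1 Introduction

Online ICA estimates a non-Gaussian direction by stochastic gradient steps on a sphere. Wang and Lu [1] included an elementwise regularizer in the update and formally derived a PDE for the joint empirical measure of the feature vector and its estimate as the dimension grows. They suggested that this description might lead to regularizers that reduce the error at no cost in speed. We turn their suggestion into an extremal question: *with the rest of the algorithm held fixed, what is the largest correlation that any regularizer can produce at a given time?*

Our first result shows that the answer equals a Bayesian upper bound exactly when the step size stays at or below an explicit critical value. Our second result treats large step sizes. It shows that a regularizer helps even when the feature vector has Gaussian entries and so has no structure to promote. The right regularizer removes both the error floor of a constant step size and the minimum initial correlation found in [1]. For this prior we determine the optimal long-time error, including its constant.

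Earlier optimizations of online learning in high dimensions concern the nonlinearity or the step size, and they work with ODEs for a few order parameters [5, 6, 7]. Recent studies of the model in [1] address the source moments and multiple components [3, 4]. Rigorous PDE limits for related algorithms are developed in [2]. Online Bayesian methods [8, 9] use the prior through a different update, in which each estimated coordinate has its own gain. Our upper bound is the analogue of their learning curves. In batch regression, the limitations of convex penalties are analyzed in [10]. We know of no earlier solution to an optimization over the regularizer in a scaling-limit PDE.

Our construction draws on diffusion in periodic potentials. Fine barriers slow a particle [11], while tilted ones can enhance its diffusion [12] or push the ratio of diffusion to mobility below the Einstein value [13]. Our lower bounds transport the Gaussian isoperimetric function along a diffusion, a device familiar from [14]. The slow rate that we obtain resembles the cubic sample complexity of the coin problem with very little memory [15], although we use no result from that work.

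Section 2 sets up the design problem, and Section 3 states the results with two examples. Section 4 explains the mechanism and what remains open. All proofs are in the appendix.

**Notations and conventions.** Vectors in $\mathbb R^n$ are boldface. For a scalar random variable, $\|X\|=(\mathbb EX^2)^{1/2}$. The quadratic Wasserstein distance between laws is $W_2$. A prime denotes differentiation in the non-time argument, and constants $C$ may change from line to line.

## 2 Data model and the design problem

As in [1], the samples are $\mathbf y_k=\boldsymbol\xi c_k/\sqrt n+\mathbf a_k$, where $\|\boldsymbol\xi\|^2=n$ and $\mathbf a_k\sim\mathcal N(0,\mathbf I-\boldsymbol\xi\boldsymbol\xi^T/n)$. The sources $c_k$ are i.i.d. with mean zero, unit variance and finite moments, and all $c_k,\mathbf a_k$ are independent. With $t=k/n$, the algorithm is

$$
\tilde{\mathbf x}_k=\mathbf x_k+\tfrac{\tau_t}{\sqrt n}f\big(\tfrac1{\sqrt n}\mathbf y_k^T\mathbf x_k\big)\mathbf y_k-\tfrac{\tau_t}{n}\phi_t(\mathbf x_k),\qquad 
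\mathbf x_{k+1}=\sqrt n\,\tilde{\mathbf x}_k/\|\tilde{\mathbf x}_k\|. \tag{1}
$$

The step size $\tau_t>0$ is a given continuous function. The nonlinearity $f\in C^3$ is also given, and its first three derivatives grow at most polynomially.

Only the regularizer $\phi_t$ is designed, and unlike [1] we let it vary in time. We call it *admissible* if it and all its $x$-derivatives are continuous on $[0,T]\times\mathbb R$, and each derivative of order at least one is bounded. The bounds may be arbitrarily large, but $\phi$ does not depend on $n$.

We use a warm start with $\|\mathbf x_0\|^2=n$. The empirical measure of $(\xi_i,x_{0,i})$ has bounded fourth moments and converges to the law of $(\xi,X_0)$, where

$$X_0=Q_0\xi+\sqrt{1-Q_0^2}\,e_0,\qquad 0<Q_0<1 .$$

Here $e_0$ is standard normal and independent of $\xi$. The law $\pi$ of $\xi$, called the prior, is not a point mass.

Let $u=Qc+\sqrt{1-Q^2}\,e$, with $c$ a source and $e$ an independent standard normal. Define

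$$g(Q)=\mathbb E[cf(u)]-Q\,\mathbb Ef'(u),\qquad \lambda(Q)=\mathbb Ef(u)^2,\qquad J=g^2/\lambda .$$

In the notation of [1], $G=-\tau g$ and $\Lambda=\tau^2\lambda$. We assume throughout that

$$\lambda>0\text{ on }[-1,1],\qquad g>0\text{ on }(0,1],\qquad J(Q)<J(\tilde Q)\text{ whenever }|Q|<\tilde Q\le1. \tag{2}$$

The PDE of [1] is the forward equation of

$$dX_t=\big[\tau_tg(Q_t)\xi+d_tX_t-\tau_t\phi_t(X_t)\big]dt+\tau_t\sqrt{\lambda(Q_t)}\,dB_t, \tag{3}$$

where $B$ is an independent Brownian motion, $Q_t=\mathbb E\,\xi X_t$, and

$$d_t=\tau_t\mathbb E[X_t\phi_t(X_t)]-\tau_tQ_tg(Q_t)-\tfrac12\tau_t^2\lambda(Q_t).$$

For completeness, we prove the limit in our setting.

**Proposition 1.** For admissible $\phi$, equation (3) has a unique solution, and $\|X_t\|=1$. The empirical measure of $(\xi_i,x_{\lfloor tn\rfloor,i})$ converges to the law of $(\xi,X_t)$ in $W_2$, in probability.

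The design problem is to find $\sup_\phi Q_T$ over admissible $\phi$.

## 3 Main optimality results

Consider the scalar channel $Z=\gamma\xi+\sqrt\gamma\,e$. Let $m_\gamma(z)$ be the posterior mean of $\xi$, let $V_\gamma(z)=m_\gamma'(z)$ be its posterior variance, and put $q(\gamma)=\mathbb E\,m_\gamma(Z)^2$. The function $q$ is smooth on $(0,\infty)$, with $q'=\mathbb EV_\gamma(Z)^2>0$ [16].

The warm start is a multiple of the output $Z_0$ of this channel at $\gamma_0=Q_0^2/(1-Q_0^2)$. Define the *Bayesian curve* $Q^*_t$ and the *critical step size* $\tau_t^*$ by

$$
\dot\gamma^*_t=J(Q^*_t),\quad \gamma_0^*=\gamma_0,\quad Q^*_t=\sqrt{q(\gamma^*_t)},\qquad 
\tau^*_t=\frac{g(Q^*_t)}{Q^*_t\lambda(Q^*_t)}\,\inf_zV_{\gamma^*_t}(z). \tag{4}
$$

Write $F^*_t=m_{\gamma_t^*}/Q^*_t$, and let $Z_t^*$ solve $dZ^*_t=J(Q^*_t)\xi\,dt+\sqrt{J(Q^*_t)}\,dB_t$ from $Z_0$.

**Theorem 1.** Suppose that $V_\gamma(z)$ is bounded in $z$, locally uniformly in $\gamma>0$. Fix $T>0$.

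(a) Every admissible regularizer satisfies $|Q_t|\le Q^*_t$ for all $t\le T$.

(b) There is a sequence of admissible regularizers along which, for all $t\in(0,T]$,
$$\limsup W_2\big((\xi,X_t),(\xi,F^*_t(Z^*_t))\big)\le C\sup_{s\le T}(\tau_s-\tau^*_s)_+ .$$
The constant $C$ does not depend on the step size.

(c) We have $\sup_\phi Q_T=Q^*_T$ **if and only if** $\tau_t\le\tau^*_t$ for all $t\le T$.

In particular, a small step size costs nothing in speed once the regularizer is chosen well.

To describe large step sizes, put

$$\tau_\circ(Q)=\frac{(1-Q^2)g(Q)}{Q\lambda(Q)},\qquad K(Q)=\frac{Qg(Q)^3}{\lambda(Q)^2}.$$

Here $\tau_\circ$ maximizes $\dot Q$ when $\phi=0$. For the Gaussian prior, $\tau^*_t=\tau_\circ(Q_t^*)$. Let $\hat Q$ start at $Q_0$ and solve

$$
\frac{d\hat Q}{dt}=\eta^2\tau_t(1-\hat Q^2)g(\hat Q)-\tfrac12\eta^3\tau_t^2\hat Q\lambda(\hat Q),\qquad 
\eta=\min\Big\{1,\frac{4\tau_\circ(\hat Q)}{3\tau_t}\Big\}. \tag{5}
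$$

Replacing $\eta$ by $1$ gives the ODE of the unregularized algorithm.

**Theorem 2.**

(a) For every prior, $\sup_\phi Q_T\ge\hat Q_T$.

(b) For $\pi=\mathcal N(0,1)$, every admissible regularizer satisfies
$$\Big(\frac{Q_T^2}{1-Q_T^2}\Big)^2\le\gamma_0^2+\frac{64}{27}\int_0^T\frac{K(Q_t)}{\tau_t}\,dt. \tag{6}$$
If $K$ is nondecreasing on $[0,1]$ and $\tau_t\ge\frac43\tau_\circ(\hat Q_t)$ on $[0,T]$, then $\sup_\phi Q_T=\hat Q_T$.

(c) Let the step size be any constant $\tau>0$. For $\pi=\mathcal N(0,1)$ and nondecreasing $K$,
$$\inf_\phi\,(1-Q_T^2)\sim\sqrt{\frac{27\,\tau\,\lambda(1)^2}{64\,g(1)^3\,T}}\qquad(T\to\infty). \tag{7}$$
For every centered prior that dominates a positive multiple of Lebesgue measure on some interval, the infimum lies between two positive multiples of $T^{-1/2}$ for large $T$.

**Example 1.** Take a symmetric source with fourth and sixth moments $m_4\ne3$ and $m_6$, and let $f(x)=\operatorname{sgn}(m_4-3)x^3$. Then

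$$g=|m_4-3|Q^3,\qquad \lambda=15+15Q^4(1-Q^2)(m_4-3)+Q^6(m_6-15).$$

Differentiating $\lambda/Q^6$ shows that (2) always holds. Differentiating $\lambda/Q^5$ shows that $K$ is nondecreasing when $m_6\le30m_4$. This covers Rademacher, uniform and Laplace sources.

Without a regularizer, $Q_t\to0$ for every constant step size above $\tau_c=2\max\tau_\circ$, and smaller step sizes succeed only if $Q_0$ is large enough [1]. In contrast, $\hat Q_t\to1$ for every $\tau$ and every $Q_0>0$. For the Gaussian prior and $m_6\le30m_4$, Theorem 2 gives the exact optimum at all times whenever $\tau\ge\frac23\tau_c$. With a Rademacher source, the right side of (7) is $\sqrt{27\tau/(512T)}$.

**Example 2.** For the sparse prior $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$, the posterior variance is smallest at $z=0$:

$$\inf_zV_\gamma(z)=\frac{\rho}{(\rho+\gamma)\big(\rho+(1-\rho)\sqrt{1+\gamma/\rho}\big)}.$$

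Thus $\tau_t^*$ is positive and decays like $t^{-3/2}$. The customary $1/t$ schedule is eventually too large for any regularizer to approach the Bayesian curve.

For the prior $(1-\rho)\delta_0+\rho\,\delta_{1/\sqrt\rho}$ used in [1], we have $\tau_t^*=0$. Every positive step size therefore leaves a gap that no regularizer closes, although the gap vanishes as $\tau\to0$. In that limit, hard thresholding attains the support recovery trade-off

$$\mathrm{TPR}=\mathsf N\big(\mathsf N^{-1}(\mathrm{FPR})+\sqrt{\gamma_t^*/\rho}\big)$$

between true and false positive rates, where $\mathsf N$ is the normal distribution function. By the likelihood ratio in A.1, no regularizer does better.

## 4 Insights given by the construction

The Bayesian estimate $F_t^*(Z_t^*)$ responds to new data in proportion to its posterior variance, while (3) gives every coordinate the same noise. The regularizer reconciles the two as follows.

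Suppose a coordinate stores a statistic $z$ as $x=\Theta(z)$, with $\Theta$ increasing. A data increment $dx$ changes $z$ by $dx/\Theta'(z)$. The effective step size therefore depends on the *local* slope of $\Theta$. The correlation depends only on its *coarse* shape $F$.

A local slope $s<F'$ is obtained from a staircase with treads of slope $s$ and steep risers. If the staircase travels quickly, no coordinate stays long on a riser. The effective step size increases and no information is lost.

A local slope $s>F'$ can be given only to a fraction $\eta=F'/s$ of the coordinates at a time. The others must be compressed and held still, so they miss the incoming data. For linear $F$, this amounts to using step size $\eta\tau$ on a fraction $\eta$ of the samples, which explains the factors $\eta^2$ and $\eta^3$ in (5). Balancing the noise floor $\eta\tau$ against the statistical error $1/(\eta T)$ gives the order $\sqrt{\tau/T}$.

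No steady state has this effect. For constant $\tau$ and time-independent $\phi$, a stationary conditional density has the form $p(x\mid\xi)\propto e^{2g\xi x/(\tau\lambda)}p_0(x)$. For the Gaussian prior, integration by parts in $\xi$ gives

$$Q=\frac{2g}{\tau\lambda}\,\mathbb E\operatorname{Var}(X\mid\xi)\le\frac{2g}{\tau\lambda}(1-Q^2)\qquad(Q>0),$$

which is the error floor of the unregularized algorithm.

Convexity of the penalty is no restriction. Adding a multiple of $x$ to $\phi_t$ leaves (3) unchanged, so all our regularizers can be taken to be derivatives of convex functions.

Our regularizers oscillate rapidly, and we send $n\to\infty$ before optimizing. The results describe what (1) can achieve in that limit, and we make no claim about moderate dimensions. Outside the regimes of Theorems 1(c) and 2(b), we have only bounds on the finite-time optimum. The best transient performance of a time-independent regularizer also remains open.

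## Appendix: Proofs

### A.1 The Bayesian bound

Fix an admissible regularizer. Since $Q_t$ and $d_t$ are deterministic, (3) has the form

$$dX_t=(b_t(X_t)+A_t\xi)\,dt+\sqrt{2D_t}\,dB_t,\qquad A_t=\tau_tg(Q_t),\quad 2D_t=\tau_t^2\lambda(Q_t). \tag{8}$$

Freeze $b,A,D$, and write $\mathbb P_\xi$ for the law with a given value $\xi\in\mathbb R$. By Girsanov's theorem, the likelihood ratio of $X_{[0,t]}$ relative to $\mathbb P_0$ is $\exp(\xi Z_t-\gamma_t\xi^2/2)$, where

$$Z_t=Z_0+\int_0^t\frac{A_u}{2D_u}\big(dX_u-b_u(X_u)du\big),\qquad \gamma_t=\gamma_0+\int_0^tJ(Q_u)\,du .$$

Under $\mathbb P_\xi$ we have $Z_t\sim\mathcal N(\gamma_t\xi,\gamma_t)$. Hence

$$Q_t=\mathbb E[X_t\,m_{\gamma_t}(Z_t)],\qquad |Q_t|\le\sqrt{q(\gamma_t)}. \tag{9}$$

By (2), $\dot\gamma_t\le J(\sqrt{q(\gamma_t)})$. Comparison with (4) gives $\gamma_t\le\gamma_t^*$, which proves Theorem 1(a).

### A.2 Construction of the regularizers

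**Proposition 2.** Let $\bar Q_t\in[-1,1]$, $\eta_t\in(0,1]$ and $w_t>0$ be continuous, and set
$$\bar Z_t=Z_0+\int_0^tw_u\Big[\eta_ug(\bar Q_u)\xi\,du+\sqrt{\eta_u\lambda(\bar Q_u)}\,dB_u\Big].$$
Let $F_t(z)$ and $F_t'(z)$ be jointly continuous, with $\eta_t\tau_t/w_t\le F_t'\le M$. Put
$$\Delta=\sup_{t\le T}\Big(\big|\|F_t(\bar Z_t)\|-1\big|+\big|\mathbb E\,\xi F_t(\bar Z_t)-\bar Q_t\big|\Big).$$
Then some sequence of admissible regularizers satisfies
$$\limsup W_2\big((\xi,X_t),(\xi,F_t(\bar Z_t))\big)\le C\Delta\quad\text{for all }t\in(0,T].$$
Here $C$ depends only on $T,M,\max w,g,\lambda$.

*Proof.* The distance is at most $2+\Delta$, so we may assume that $\Delta$ is small. Put $s_t=\tau_t/w_t$. We lower $\eta$ slightly, truncate and mollify, which changes $F_t(\bar Z_t)$ arbitrarily little. We may then assume that $\eta,s,F$ are smooth, that $\eta<1$, that $F_t$ is affine on each side of a compact interval, and that

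$$r_t(z)=\frac{F_t'(z)-\eta_ts_t}{1-\eta_t}$$

is bounded below by a positive constant.

*Step 1: the encoding.* We use three parameters. Throughout, $o(1)$ refers to the limit $\delta\to0$, then $\omega\to\infty$, then $\epsilon\to0$.

Let $I_t(y)$ be the 1-periodic indicator of $[0,\eta_t]$, mollified in $y$ at scale $\epsilon$. Let $\Sigma>0$ be smooth and 1-periodic, with mean $1$ and mean square at least $1/\epsilon$. Define $\Theta_t(0)=F_t(0)$ and

$$\Theta_t'(z)=s_tI_t(y)+r_t(z)\big(1-I_t(y)\big)\Sigma(z/\delta),\qquad y=\frac{z-\omega t}{\epsilon}. \tag{10}$$

Averaging the two periodic factors gives $F_t'$. Therefore $|\Theta_t(z)-F_t(z)|\le o(1)(1+|z|)$, uniformly in $t$ and $z$.

On $[0,\delta]$, replace $\Theta_t$ by a convex combination that passes smoothly from $z/\|Z_0\|$ to $\Theta_t$. Then $\Theta_0(Z_0)=X_0$. At all times, $1/\Theta'$ is bounded independently of $\omega$ and $\delta$.

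*Step 2: the regularizer.* Consider

$$d\zeta_t=\frac{\tau_t}{\Theta_t'(\zeta_t)}(\alpha_t\xi\,dt+\beta_t\,dB_t),\qquad \zeta_0=Z_0,\qquad Y_t=\Theta_t(\zeta_t),$$

where $(\alpha_t,\beta_t)=\|Y_t\|\big(g(Q_t),\sqrt{\lambda(Q_t)}\big)$ and $Q_t=\mathbb E\,\xi Y_t/\|Y_t\|$. The pair $(\alpha,\beta)$ is a Lipschitz function of $(\|Y\|,\mathbb E\,\xi Y)$, and $|\alpha|\le C\beta$. By Itô's formula, the system is equivalent to

$$dY_t=\tau_t(\alpha_t\xi\,dt+\beta_t\,dB_t)+\Big(\partial_t\Theta_t+\frac{\tau_t^2\beta_t^2\,\Theta_t''}{2\,\Theta_t'^2}\Big)\big(\Theta_t^{-1}(Y_t)\big)\,dt .$$

These coefficients are locally Lipschitz in $L^2$. A solution thus exists up to $T_1$, the smaller of $T$ and the first time at which $\|Y_t\|=2$. It has a density, so $\|Y_t\|>0$.

The process $X_t=Y_t/\|Y_t\|$ solves (8) with an admissible drift $b$. Set $\phi_t=-b_t/\tau_t$. Differentiating $\mathbb EX_t^2=1$ gives $d_t=0$, so $X$ solves (3) with this regularizer.

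*Step 3: averaging.* Work on $[0,T_1]$ and write $y_t=(\zeta_t-\omega t)/\epsilon$. Let $\varphi(t,y)$ be smooth and 1-periodic in $y$, with mean zero. Itô's formula for its periodic primitive gives

$$\mathbb E_\xi\Big|\int_0^t\varphi(u,y_u)\,du\Big|\le C_{\epsilon,\varphi}\,\frac{1+|\xi|}{\omega}. \tag{11}$$

Next regard $\sigma=z/\delta$ in (10) as a separate variable, and let $S_t(z)$ be the average of $\Theta'^2$ over $\sigma$. Then $S\ge s^2I^2+r^2(1-I)^2/\epsilon$. Hence $1/S\le C$ everywhere, and $1/S\le C\epsilon$ where $I=0$.

Choose a smooth periodic cutoff $\varphi_1(t,y)\in[0,1]$ that equals $1$ on $\{I<1\}$, such that $\{\varphi_1>0,I>0\}$ fills a fraction $O(\epsilon)$ of the period. Let $\Xi(t,z,\sigma)$ be the mean-zero periodic solution of $\partial_\sigma^2\Xi=\varphi_1(1-\Theta'^2/S)$. Itô's formula for $\delta^2\Xi(t,\zeta_t,\zeta_t/\delta)$ yields

$$\Big|\mathbb E_\xi\int_\delta^{T_1}\tau^2\beta^2\varphi_1\big(\Theta'^{-2}-S^{-1}\big)dt\Big|\le C_{\epsilon,\omega}\,\delta\,(1+|\xi|).$$

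By (11), the term containing $S^{-1}$ is at most $C\epsilon+C_\epsilon(1+|\xi|)/\omega$. The same bound holds for the expected time spent in $\{0<I<1\}$. On $\{I=1\}$ we have $\tau/\Theta'=w$ exactly, and the interval $[0,\delta]$ is negligible. Consequently

$$\mathbb E\Big[(1+\xi^2)\int_0^{T_1}\beta_t^2\Big(\frac{\tau_t}{\Theta_t'(\zeta_t)}-w_tI_t(y_t)\Big)^2dt\Big]=o(1). \tag{12}$$

*Step 4: closing the loop.* Define

$$\tilde Z_t=Z_0+\int_0^tw_uI_u(y_u)\Big[g(\bar Q_u)\xi\,du+\sqrt{\lambda(\bar Q_u)}\,dB_u\Big].$$

Both $I$ and $I^2$ have mean $\eta+O(\epsilon)$. By (11), the drift integral and quadratic variation of $\tilde Z$ converge to those of $\bar Z$. Its martingale part is a time change of a Brownian motion independent of $(\xi,Z_0)$. It follows that $W_2((\xi,\tilde Z_t),(\xi,\bar Z_t))=o(1)$, uniformly in $t\le T_1$.

Let $E_t=\|\zeta_t-\tilde Z_t\|$. For $t\ge\delta$, the Lipschitz bounds give

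$$|\alpha_t-g(\bar Q_t)|+\big|\beta_t-\sqrt{\lambda(\bar Q_t)}\big|\le C(\Delta+E_t)+o(1).$$

Together with (12), this gives $E_t^2\le o(1)+C\int_0^t(\Delta^2+E_u^2)\,du$. Hence $E_t\le C\Delta+o(1)$. For small $\Delta$, the norm $\|Y_t\|$ stays below $2$, so $T_1=T$. The asserted bound follows. ∎

**Proof of Theorem 1(b).** Take $\bar Q=Q^*$, $\eta=1$ and $w=(g/\lambda)(Q^*)$, so that $\bar Z=Z^*$. With $s_t=\tau_t/w_t$, let

$$F_t(z)=F_t^*(0)+\int_0^z\max\{F_t^{*\prime}(y),s_t\}\,dy .$$

By (4), $0\le F_t'-F_t^{*\prime}\le(\tau_t-\tau_t^*)_+/w_t$. Since $F_t^*(Z_t^*)$ has norm $1$ and correlation $Q_t^*$, both $\Delta$ and $\|F_t(Z_t^*)-F_t^*(Z_t^*)\|$ are at most $C\sup(\tau-\tau^*)_+$. We may assume that this supremum is at most $1$, which bounds $M$. Proposition 2 now proves (b), and with it the "if" part of (c). ∎

**Proof of Theorem 2(a).** Take $\bar Q=\hat Q$ and $\eta$ from (5). Define $N_t$ by

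$$\dot N/N=\eta^2\tau\hat Qg(\hat Q)+\tfrac12\eta^3\tau^2\lambda(\hat Q),\qquad N_0=\|Z_0\|.$$

Set $w=\eta\tau N$ and $F_t(z)=z/N_t$. Differentiation shows that $\mathbb E\,\xi\bar Z_t=N_t\hat Q_t$, and then that $\|\bar Z_t\|=N_t$. Proposition 2 applies with $\Delta=0$. ∎

### A.3 Two identities that hold for every drift

Work under $\mathbb P_\xi$ in (8). Let $U_t(x)$ be the distribution function of $X_t$, and put $p=\partial_xU>0$ and $\chi=-\partial_\xi U$. These functions are smooth in $(x,\xi)$, because $X_0$ is Gaussian and the stochastic flow is smooth. For

$$\mathcal D=\partial_t+(b+A\xi)\partial_x-D\partial_x^2,$$

we have $\mathcal DU=0$ and $\mathcal D\chi=Ap$.

The Gaussian isoperimetric function $W=\mathsf N'\circ\mathsf N^{-1}$ satisfies $WW''=-1$. Define

$$\kappa=\frac p{W(U)}=\partial_x\mathsf N^{-1}(U),\qquad \theta=\frac\chi{W(U)}=-\partial_\xi\mathsf N^{-1}(U).$$

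The Neyman–Pearson lemma and the likelihood ratio in A.1 give $|\theta|\le\sqrt{\gamma_t}$. The chain rule gives

$$\mathcal D\,W(U)=Dp\kappa,\qquad 
\mathcal D\,\frac{\chi^2}{W(U)}=p\,\theta\,(2A-D\kappa\theta)-2DW(U)(\partial_x\theta)^2. \tag{13}$$

Let $h(x)$ be $x$ or $\tanh x$. Put $H_t(x)=\mathbb E_\xi[h(X_T)\mid X_t=x]$ and $\psi=\partial_xH$. Then $\psi>0$, both $\psi$ and $\partial_x\psi$ are bounded, and $\psi$ solves the adjoint equation $\mathcal D^*\psi=0$. Define

$$\mathcal L_t=\int W(U)\psi\,dx=\mathbb E_\xi[\psi/\kappa],\qquad \mathcal K_t=\int\frac{\chi^2}{W(U)}\,\psi\,dx .$$

Functions inside expectations are evaluated at $(t,X_t)$.

Integrate (13) against $\psi$ with a spatial cutoff. The cutoff errors vanish, since $\theta$ is bounded and $W(U)\le\sqrt{U(1-U)}$ has Gaussian tails. We obtain

$$\mathcal L_T-\mathcal L_0=\int_0^TD_t\,\mathbb E_\xi[\psi\kappa]\,dt. \tag{14}$$

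If $\theta\ge0$, we also obtain

$$\mathcal K_T-\mathcal K_0\le\int_0^T\mathbb E_\xi\big[\psi\,\theta\,(2A-D\kappa\theta)_+\big]dt. \tag{15}$$

Finally, $\mathsf N^{-1}(U_t(X_t))$ is standard normal, so integration by parts gives

$$\mathcal L_t=\mathbb E_\xi\big[H_t(X_t)\,\mathsf N^{-1}(U_t(X_t))\big]\le\sqrt{v_t},\qquad v_t:=\operatorname{Var}_\xi H_t(X_t). \tag{16}$$

### A.4 Necessity of the critical step size

Suppose that regularizers indexed by $j$ have $Q_T^j\to Q_T^*$. We show that $\tau\le\tau^*$, passing to subsequences as needed.

*Step 1: the trajectories converge.* By (9), $\gamma_T^j\to\gamma_T^*$. Since $J(Q_t^j)\le J(Q_t^*)$, we get $\gamma^j\to\gamma^*$ uniformly. By (2), we also get $|Q_t^j|\to Q_t^*$ for almost every $t$.

For these $t$ and for $t=T$, near equality in (9) forces

$$\operatorname{sgn}(Q_t^j)X_t^j-F_t^*(Z_t^j)\to0\quad\text{in probability}.$$

This also holds under $\mathbb P_0$. Indeed, the likelihood ratios $\int e^{\xi Z_T^j-\gamma_T^j\xi^2/2}\pi(d\xi)$ are bounded away from zero in $\mathbb P_0$-probability. We work under $\mathbb P_0$ from now on, with $h=\tanh$ and with all processes driven by the same $(e_0,B)$.

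Since $H_t^j$ is increasing, $\operatorname{Cov}(h(X_t^j),h(X_T^j))\ge0$. If $Q_t^j<0$ infinitely often, this covariance would tend along that subsequence to
$$-\operatorname{Cov}\big(h(F_t^*(Z_t^*)),h(F_T^*(Z_T^*))\big)<0,$$
a contradiction. Therefore $Q_t^j\to Q_t^*$ almost everywhere. It follows that $Z_t^j\to Z_t^*$, and that $X_t^j\to F_t^*(Z_t^*)$ in probability for $t=T$ and almost every $t$.

*Step 2: the local slopes converge.* Let $H_t^*(z)=\mathbb E_0[h(F_T^*(Z_T^*))\mid Z_t^*=z]$. The number $\ell=\mathbb E_0H_t^{*\prime}(Z_t^*)$ does not depend on $t$. Put

$$s_t=\frac{\tau_t\lambda(Q_t^*)}{g(Q_t^*)},\qquad \kappa_t^*=\frac1{s_t\sqrt{\gamma_t^*}} .$$

The coefficients $D_t^j$ are bounded above and away from zero, and they tend almost everywhere to $s_t^2\dot\gamma_t^*/2$.

The martingales $H_t^j(X_t^j)$ converge in $L^2$ to $H_t^*(Z_t^*)$. By the Itô isometry,

$$\psi_t^j(X_t^j)\to H_t^{*\prime}(Z_t^*)/s_t>0\quad\text{in }L^2(dt\,d\mathbb P_0). \tag{17}$$

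Bounded convergence also gives, for every $t$,

$$\mathcal L_t^j=\int_{-1}^1W\big(\mathbb P_0(H_t^j(X_t^j)\le y)\big)\,dy\to\ell\sqrt{\gamma_t^*}.$$

Expanding the square and using (14), we find

$$
\begin{aligned}
\int_0^TD^j\,\mathbb E_0\frac{\psi^j(\kappa^j-\kappa^*)^2}{\kappa^j}\,dt
&=\mathcal L_T^j-\mathcal L_0^j+\int_0^TD^j\big(\kappa^{*2}\mathcal L^j-2\kappa^*\mathbb E_0\psi^j\big)dt\\
&\to\ell\big(\sqrt{\gamma_T^*}-\sqrt{\gamma_0}\big)-\ell\int_0^T\frac{\dot\gamma_t^*}{2\sqrt{\gamma_t^*}}\,dt=0 .
\end{aligned}
$$

The limit in (17) is positive. Hence $\kappa_t^j(X_t^j)\to\kappa_t^*$ in probability for almost every $t$.

*Step 3: comparison of slopes.* Fix such a $t$ for which Step 1 also applies, and let $x^j(y)=(U_t^j)^{-1}(\mathsf N(y))$. These quantile maps converge pointwise to $F_t^*(\sqrt{\gamma_t^*}\,y)$. Their derivatives $1/\kappa_t^j(x^j(y))$ are nonnegative and converge in Gaussian measure to $s_t\sqrt{\gamma_t^*}$.

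Fatou's lemma on each bounded interval gives $F_t^{*\prime}\ge s_t$. By continuity, this holds for all $t\le T$ and all $z$. It is equivalent to $\tau_t\le\tau_t^*$, which completes the proof of Theorem 1. ∎

### A.5 An information inequality and the rest of Theorem 2

**Lemma 1.** Suppose that $A_t\ge0$ in (8), and let $\bar x_t(\xi)=\mathbb E_\xi X_t$. For every admissible drift,

$$\bar x_T'(\xi)^2\le\Upsilon(\xi)\operatorname{Var}_\xi X_T,\qquad 
\Upsilon(\xi)^2=\gamma_0^2+\int_0^T\frac{16A_t^3}{27D_t^2}\,\bar x_t'(\xi)\,dt. \tag{18}$$

*Proof.* With the noise fixed, $X_t$ increases strictly with $\xi$. Thus $\theta\ge0$, and $\bar x_t'=\int\chi\,dx=\mathbb E_\xi[\theta/\kappa]$.

Take $h(x)=x$. Then $\dot v_t=2D\,\mathbb E_\xi\psi^2$ and $v_T=\operatorname{Var}_\xi X_T$. The maximum of $y(2A-Dy)_+^2$ over $y\ge0$ is $32A^3/(27D)$. Taking $y=\kappa\theta$ gives

$$\theta^2(2A-D\kappa\theta)_+^2\le\frac{32A^3}{27D}\,\frac\theta\kappa .$$

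By Cauchy–Schwarz, the integrand in (15) is therefore at most

$$\sqrt{\dot v_t}\,\Big(\frac{16A_t^3\,\bar x_t'}{27D_t^2}\Big)^{1/2}.$$

At time zero $\theta=\sqrt{\gamma_0}$, so (16) gives $\mathcal K_0\le\gamma_0\sqrt{v_0}$. Another application of Cauchy–Schwarz yields $\mathcal K_T\le\Upsilon\sqrt{v_T}$. Since $\psi_T=1$, we conclude that

$$\bar x_T'^2=\Big(\int\chi_T\,dx\Big)^2\le\mathcal K_T\mathcal L_T\le\Upsilon v_T.\qquad∎$$

The hypothesis $A\ge0$ is automatic for a centered prior. If $Q_u>0$ for all $u<t$, then $\bar x_t$ is strictly increasing, so $Q_t=\operatorname{Cov}(\xi,\bar x_t(\xi))>0$. Thus $Q$ has no first zero.

**Proof of Theorem 2(b).** For the Gaussian prior, $Q_t=\mathbb E\,\bar x_t'(\xi)$. Also $\mathbb E\operatorname{Var}_\xi X_T=1-\mathbb E\bar x_T^2\le1-Q_T^2$. Lemma 1 and Cauchy–Schwarz give

$$Q_T^2\le(1-Q_T^2)\,\mathbb E\Upsilon\le(1-Q_T^2)\sqrt{\mathbb E\Upsilon^2}.$$

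Substituting $A=\tau g$ and $D=\tau^2\lambda/2$ proves (6).

When $\tau_t\ge\frac43\tau_\circ(\hat Q_t)$, equation (5) becomes

$$\frac d{dt}\Big(\frac{\hat Q^2}{1-\hat Q^2}\Big)^2=\frac{64K(\hat Q)}{27\tau_t}. \tag{19}$$

Inequality (6) holds at every horizon. If $K$ is nondecreasing, the right side of (6) is therefore a subsolution of the ODE (19). Hence $Q_T\le\hat Q_T$, and part (a) gives equality for the supremum. ∎

**Proof of Theorem 2(c).** The right side of (5) equals $\frac12\eta^2\tau\hat Q\lambda\,(2\tau_\circ-\eta\tau)$, which is positive on $(0,1)$. Thus $\hat Q_t\uparrow1$, and (19) holds for all large $t$. Integrating it shows that $1-\hat Q_T^2$ is asymptotic to the right side of (7). This gives the upper bound for every prior. For the Gaussian prior, (6) with $K\le K(1)$ gives the matching lower bound.

Now let a centered prior dominate a positive multiple of Lebesgue measure on an interval $\mathcal I$, and let $\mathcal I_0$ be the middle half of $\mathcal I$. The functions $\bar x_t$ are increasing and satisfy $\mathbb E\bar x_t^2\le1$. They are therefore uniformly bounded on $\mathcal I_0$, which implies $\int_{\mathcal I_0}\Upsilon^2d\xi\le C(1+T)$.

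Put $\mathcal E=\mathbb E(X_T-\xi)^2=2(1-Q_T)$. If $\mathcal E$ is below a small constant, $\bar x_T$ is close to the identity in $L^2(\mathcal I)$. Monotonicity then gives $\int_{\mathcal I_0}\bar x_T'\,d\xi\ge|\mathcal I_0|/2$. By (18),

$$\frac{|\mathcal I_0|^2}4\le\int_{\mathcal I_0}\operatorname{Var}_\xi X_T\,d\xi\int_{\mathcal I_0}\Upsilon\,d\xi\le C\,\mathcal E\sqrt{1+T}.$$

Since $1-Q_T^2\ge\mathcal E/2$, the lower bound follows. ∎

### A.6 Proof of the scaling limit

We follow the compactness strategy outlined in [1] and developed in [2].

Gaussian integration by parts shows that $g$ and $\lambda$ are Lipschitz on $[-1,1]$. Extend them by constants outside this interval. The coefficients of (3) are then locally Lipschitz in $L^2$, and

$$\frac d{dt}(\mathbb EX_t^2-1)=2d_t(\mathbb EX_t^2-1).$$

This gives global existence, uniqueness and $\|X_t\|=1$.

For one step of (1), write $\|\tilde{\mathbf x}\|^2=n+\nu$ and $u=\mathbf y^T\mathbf x/\sqrt n$. Conditionally on the past, $\nu$ has uniformly bounded moments of every order. We discard the update when $|\nu|>n/2$, which changes the first $Tn$ steps with probability $o(1)$. Expanding the normalization gives the coordinate increments

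$$\Delta_i=\frac{\tau f(u)y_i}{\sqrt n}-\frac{\tau\phi(x_i)}n-\frac{\nu x_i}{2n}+O\big((1+|x_i|)n^{-3/2}\big),$$

with the error measured in any conditional $L^p$ norm.

Let $Q$ and $d$ be computed from the current empirical measure $\mu^n$. Gaussian integration by parts gives

$$\mathbb E_k[f(u)\mathbf y]=\frac{g(Q)\boldsymbol\xi+\mathbb E_k[f'(u)]\,\mathbf x}{\sqrt n},\qquad 
\mathbb E_k[f(u)^2y_i^2]=\lambda(Q)+O\Big(\frac{x_i^2+\xi_i^2}n\Big).$$

Up to errors $O((1+x_i^2+\xi_i^2)n^{-1/2})$, we therefore have

$$n\,\mathbb E_k\Delta_i=\tau g(Q)\xi_i+d\,x_i-\tau\phi(x_i),\qquad n\,\mathbb E_k\Delta_i^2=\tau^2\lambda(Q).$$

Moreover $|x_i|,|\xi_i|\le\sqrt n$ and $\mathbb E_k|\Delta_i|^p\le C_pn^{-p/2}$. Gronwall's inequality thus bounds the expected empirical fourth moment uniformly on $[0,T]$.

For $\varphi\in C_c^\infty(\mathbb R^2)$, Taylor's formula shows that the increment of $\langle\mu^n,\varphi\rangle$ has conditional mean

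$$\frac1n\Big\langle\mu^n,\ (\tau g\xi+d\,x-\tau\phi)\,\partial_x\varphi+\tfrac12\tau^2\lambda\,\partial_x^2\varphi\Big\rangle+O(n^{-3/2}).$$

The increment is $O(1/n)$ in every $L^p$, because its leading random term is $\tau f(u)/n$ times the inner product of $\mathbf y$ with a vector of bounded norm. The accumulated martingale therefore vanishes, and the measure-valued paths are tight with continuous limits.

The fourth-moment bound lets $Q$ and $d$ pass to the limit, so every limit solves the forward equation of (3) weakly. Once $Q_t$ and $d_t$ are frozen, that equation is linear with Lipschitz coefficients, and its only probability solution is the law of the corresponding diffusion. Uniqueness for (3) identifies the limit. The second moments agree, so the convergence holds in $W_2$. ∎
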